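\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,parskip}
\usepackage[noend]{algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\sd}{sd}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}

\title{\Large\textbf{Fast matrix-vector multiplication\\ beyond ultrametric matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Hofmann and Oertel proved that, after quadratic preprocessing, an ultrametric matrix can be multiplied by any vector in linear time. We extend their theorem to all real $n\times n$ matrices of symmetric difference at most $k$. These are the matrices in which every principal submatrix has two indices whose rows and columns disagree at no more than $k$ other indices. Ultrametric matrices have $k=0$. For fixed $k$, we construct deterministically in $\Oh(n^2)$ time an exact encoding that supports products in $\Oh((k+1)n)$ operations. A randomized construction achieves these bounds with high probability and with absolute constants, for all $k$ and without knowing $k$. Both orders are optimal in the worst case.
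\end{abstract}

\section{Introduction}

Ultrametric matrices are usually dense, yet they are described by linearly many numbers. They occur as inverses of certain Stieltjes matrices in the work of Mart\'inez, Michon, and San Mart\'in~\cite{MMS}, and as tables of edge connectivities in the work of Gomory and Hu~\cite{GH}. Using a decomposition of Nabben and Varga~\cite{NV}, Hofmann and Oertel~\cite[Corollaries 2.5 and 3.2]{HO} show that an essentially ultrametric $n\times n$ matrix can be turned into a tree in $\Oh(n^2)$ time, after which each product with a vector costs $\Oh(n)$ operations. Neither order can be lowered in the worst case. The hypothesis, however, is very restrictive, and changing one entry can destroy it.

For zero-one matrices, more flexible results are known. Bj\"orklund and Lingas~\cite{BL} multiply along a spanning tree of the rows that is short in Hamming distance. Anand, van den Brand, and McCarty~\cite{ABM} show that this approach gives subquadratic products for bounded VC-dimension. Kozma and Opler~\cite{KO} obtain nearly quadratic preprocessing and nearly linear products for bounded twin-width. Bonnet, Geniet, Kim, and Moon~\cite{BGKM} give related algorithms, including one of running time about $n^{7/3}$ for shortest paths in graphs of symmetric difference $\Oh(n^{1/3})$. The closest result we know is due to Bonnet, Duron, Pilipczuk, Soko{\l}owski, and Toru\'nczyk~\cite{BDPST}, who reach $\Oh(n^2)$ preprocessing and $\Oh(n)$ per product for graph classes of linear neighborhood complexity.\footnote{The preprints \cite{BDPST,BGKM,KO} are quoted from memory and only for comparison. No proof depends on them.} These results do not contain the ultrametric theorem. For instance, the ultrametric matrix $[\min\{i,j\}]$ has $n$ different entries, and its $i$th row differs from every other row in at least $n-i$ places. So each spanning tree of its rows has quadratic length.

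This article gives a common generalization. Our parameter is the \emph{symmetric difference} $\sd(A)$, which Alecu, Atminas, and Lozin~\cite{AAL} study for graphs and which we apply to arbitrary real square matrices. It is zero for ultrametric matrices. It stays bounded when a bounded number of entries in each row and column are changed, and it is bounded on classes of linear neighborhood complexity. We prove the following for matrices with $\sd(A)\le k$.
\begin{enumerate}
\item For fixed $k$, a deterministic algorithm constructs in $\Oh(n^2)$ time an exact encoding with which each product $Ax$ costs $\Oh((k+1)n)$ operations. The case $k=0$ contains the bounds of~\cite{HO}.
\item For arbitrary and unknown $k$, a randomized algorithm constructs an exact encoding in $\Oh(n^2)$ time. With probability at least $1-1/n$, each product then costs $\Oh((k+1)n)$ operations. Here all constants are absolute.
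\item For every $k<n$, both orders are optimal in the worst case, where products are computed by straight-line programs.
\end{enumerate}

The encoding repeatedly eliminates an index that nearly duplicates another one. For graphs, such sequences were introduced by Bonnet, Duron, Sylvester, and Zamaraev~\cite{BDSZ}, and multiplying along them is simple. Our contribution is to find a good sequence in quadratic time. The difficulty is that there may be just one suitable pair at each step, and updating all pairwise distances takes cubic time in total. We replace the rows by short strings that change only rarely, and we search for close pairs among these strings. The two search routines adapt the errata trees of Cole, Gottlieb, and Lewenstein~\cite{CGL} and the coordinate sampling of Indyk and Motwani~\cite{IM}.

\textbf{Outline.} Section~\ref{sec:basic} introduces the matrices and their trees. Section~\ref{sec:tree} contains the two constructions. Section~\ref{sec:mult} derives the multiplication bounds, and Section~\ref{sec:opt} proves their optimality.

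It remains to fix some conventions. We assume $n\ge2$, put $[n]=\{1,\dots,n\}$, and write $A_U$ for the principal submatrix with index set $U$. Comparisons and arithmetic operations on real entries have unit cost, as do random draws and operations on integers of $\Oh(\log n)$ bits. Rounding errors are not considered. The symbol $\Ot$ hides powers of $\log n$. The distance of two strings is their Hamming distance. If $Z$ is binomially distributed with mean $\mu$ and $\lambda>0$, then Markov's inequality for $e^Z$ and $e^{-Z}$ gives
\begin{equation}\label{eq:chernoff}
\Pr[Z\ge2\mu+\lambda]\le e^{-\lambda}\quad\text{and}\quad\Pr[Z\le\mu/2-\lambda]\le e^{-\lambda}.
\end{equation}

\section{Basic properties of the symmetric difference}\label{sec:basic}

Let $A=[a_{ij}]\in\mathbb{R}^{n\times n}$. To handle rows and columns together, we form the array of pairs $c_{il}=(a_{il},a_{li})$, which we order lexicographically. For $U\subseteq[n]$ and $i,j\in[n]$, let
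\[
D_U(i,j)=\{l\in U: c_{il}\ne c_{jl}\}\quad\text{and}\quad d_U(i,j)=|D_U(i,j)|.
\]

\begin{definition}
The \emph{symmetric difference} $\sd(A)$ is the least integer $k\ge0$ such that every $U\subseteq[n]$ with $|U|\ge2$ contains distinct $i,j$ with $|D_U(i,j)\setminus\{i,j\}|\le k$.
\end{definition}

This number does not depend on the diagonal and does not grow on passing to a principal submatrix. Following~\cite{HO}, we call a nonnegative symmetric matrix \emph{essentially ultrametric} if $a_{ij}\ge\min\{a_{il},a_{lj}\}$ for all distinct $i,j,l$.

\begin{lemma}\label{lem:examples}
The following statements hold.
\begin{enumerate}
\item If $A$ is essentially ultrametric, then $\sd(A)=0$.
\item If $A'$ differs from $A$ in at most $t$ entries of each row and each column, then $\sd(A')\le\sd(A)+4t$.
\item Join distinct $i$ and $l$ by an edge if $c_{il}\ne(0,0)$. If every nonempty subgraph has a vertex of degree at most $t$, then $\sd(A)\le2t$.
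\end{enumerate}
\end{lemma}
\begin{proof}
For Statement 1, let $a_{ij}$ be a largest off-diagonal entry of $A_U$. Every other $l\in U$ satisfies $a_{il}\ge\min\{a_{ij},a_{jl}\}=a_{jl}$, and likewise $a_{jl}\ge a_{il}$. For Statement 2, the changes in two rows and two columns add at most $4t$ elements to $D_U(i,j)$. For Statement 3, choose $i$ of degree at most $t$ within $U$, and then $j$ of degree at most $t$ within $U\setminus\{i\}$.
\end{proof}

A graph class has linear neighborhood complexity if the neighborhoods leave $\Oh(|S|)$ different traces on each nonempty vertex set $S$. In that case, Haussler's packing lemma~\cite[Section 5.3]{Mat} shows that a family of traces on $U$ with pairwise distances at least $\delta$, where $\delta\le|U|$, has $\Oh(|U|/\delta)$ members. Hence the adjacency matrices have bounded symmetric difference. The converse fails. Complete graphs with every edge subdivided once have quadratic neighborhood complexity, but their symmetric difference is at most four by Lemma~\ref{lem:examples}.

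\begin{definition}
Let $U_1=[n]$. For $t=1,\dots,n-1$, choose distinct $i_t,j_t\in U_t$ and put $U_{t+1}=U_t\setminus\{i_t\}$. Let $P_t\colon\mathbb{R}^{U_t}\to\mathbb{R}^{U_{t+1}}$ add coordinate $i_t$ to coordinate $j_t$ and then drop coordinate $i_t$. Define $E_t$ by
\begin{equation}\label{eq:step}
A_{U_t}=P_t^\top A_{U_{t+1}}P_t+E_t.
\end{equation}
Making $j_t$ the parent of $i_t$ gives a tree whose root is the sole element $o$ of $U_n$. The sequence of pairs $(i_t,j_t)$, together with $a_{oo}$ and the nonzero entries of all $E_t$, is a \emph{difference tree} of $A$. Its \emph{width} is $\max_t d_{U_t}(i_t,j_t)$.
\end{definition}

Every choice of pairs represents $A$ exactly. Only the size of the representation depends on the choice. As an example, consider
\begin{equation}\label{eq:example}
A=\begin{bmatrix}4&4&1&1\\4&4&1&7\\1&1&2&2\\1&1&2&2\end{bmatrix}
\end{equation}
with the pairs $(2,1)$, $(4,3)$, $(3,1)$. The only nonzero entry of $E_1$ is a $6$ in position $(2,4)$. Furthermore, $E_2=0$, and $E_3=\left[\begin{smallmatrix}0&-3\\-3&-2\end{smallmatrix}\right]$ on the index set $\{1,3\}$.

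\begin{lemma}\label{lem:size}
The matrix $E_t$ has at most $2d_{U_t}(i_t,j_t)+1$ nonzero entries, and they can be listed in $\Oh(n)$ time. If $\sd(A)\le k$, then $A$ has a difference tree of width at most $k+2$ and at most $(2k+5)n$ different entries.
\end{lemma}
\begin{proof}
Write $(i,j)=(i_t,j_t)$. The matrix $E_t$ vanishes outside row and column $i$. Its entries there are $a_{ii}-a_{jj}$ on the diagonal and $a_{il}-a_{jl}$ and $a_{li}-a_{lj}$ for $l\ne i$. This proves the first claim. If $\sd(A)\le k$, each pair can be chosen with $d_{U_t}(i,j)\le k+2$. By~\eqref{eq:step}, at most $2k+5$ values then occur in $A_{U_t}$ without occurring in $A_{U_{t+1}}$.
\end{proof}

We call column $l$ of the array $[c_{il}]$ \emph{coded} if its entries carry labels from $[n]$ that agree exactly when the entries agree. Sorting codes one column in $\Oh(n\log n)$ time. For bounded symmetric difference, the logarithm can be avoided.

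\begin{lemma}\label{lem:code}
If $\sd(A)\le k$, all columns can be coded deterministically in $\Oh((k+1)n^2)$ time.
\end{lemma}
\begin{proof}
For $b=1,2,4,\dots$, cut $A$ into aligned $b\times b$ squares, truncated at the boundary, until one square remains. Each square lies in a principal submatrix of order at most $2b$, so it contains $\Oh((k+1)b)$ different values. We obtain their sorted list by merging the lists of its at most four subsquares and discarding duplicates. Each old item keeps a pointer to the equal new item. The total time is $\Oh(\sum_b(n/b)^2(k+1)b)=\Oh((k+1)n^2)$. Passing the final ranks back along the pointers gives each entry of $A$ its rank in $[n^2]$. A radix sort of the pairs of ranks now codes each column in $\Oh(n)$ time.
\end{proof}

\section{Fast tree construction}\label{sec:tree}

In this section, $U$ is the set of indices that have not yet been eliminated. Rows and columns are those of $[c_{il}]$.

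Fix a set $B\subseteq[n]$, called a \emph{block}. Two rows $i,j\in[n]$ lie in the same \emph{class} of $B$ if $D_U(i,j)\cap B=\emptyset$. As $U$ shrinks, classes can only unite. We \emph{name} each initial class after its smallest member. When a deletion from $U$ unites several classes, the union inherits the name of a largest one, with ties broken in favor of the smallest name. Thus the names are determined by the sequence of deletions. A row changes its name at most $\log_2n$ times, because its class at least doubles each time.

\begin{lemma}\label{lem:names}
Let $|B|=\beta$ and suppose that indices are deleted from $U$ one at a time.
\begin{enumerate}
\item If the columns in $B$ are coded, the names can be maintained, and all their changes reported, deterministically in total time $\Oh(n\beta+n\log n)$.
\item Without codes, a randomized algorithm does the same without ever making an error. If the deletions are independent of its random choices, its total time is $\Oh(n\beta)+\Ot(n)$ with probability $1-\Oh(n^{-3})$.
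\end{enumerate}
\end{lemma}
\begin{proof}
For Statement 1, we store the rows, restricted to $B\cap U$, in an uncompressed trie, with a list of the nodes on each level. Its leaves are the classes. With a scratch array of length $n$, any collection of codes can be grouped by value in time linear in its size. So the trie, which has at most $n\beta+1$ nodes, is built in $\Oh(n\beta+n)$ time.

To \emph{fuse} a group of $g\ge2$ nodes on one level, we replace them by a single node. If they are leaves, their classes unite. Otherwise we group their children by edge label and recursively fuse every group that has at least two members. To delete a column, we visit each node whose outgoing edges belong to that column, fuse its children if there are several, and contract the one remaining edge.

Let $\gamma(v)$ be the number of children of a node $v$. Apart from recursive calls and renaming, a fusion costs $\Oh(g+\sum(\gamma(v)-1))$, where the sum is over the inner nodes of the group. It destroys $g-1\ge g/2$ nodes. During one deletion, each old node lies in at most one group, and the sum of $\gamma(v)-1$ over all inner nodes of the trie is less than $n$. A deletion therefore costs $\Oh(n)$ plus a constant for each destroyed node. This adds up to $\Oh(n\beta)$. Renaming costs $\Oh(n\log n)$ in total.

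For Statement 2, we may assume $n\ge3$. Include each column of $B$ in a sample $S$ independently with probability $1/\ln n$. By~\eqref{eq:chernoff}, we have $|S|\le2\beta/\ln n+3\ln n$ with probability at least $1-n^{-3}$. We code the sampled columns by sorting and apply Statement 1 to $S$. This takes $\Oh(n\beta)+\Ot(n)$ time. We call the resulting classes and names \emph{coarse}.

A fixed sequence of deletions produces $\Oh(n^3)$ sets $D_U(i,j)\cap B$. Such a set with more than $6\ln^2n$ elements misses $S$ with probability at most $n^{-6}$. So with probability $1-\Oh(n^{-3})$, rows in a common coarse class always differ in at most $6\ln^2n$ columns of $B\cap U$. We bound the time on this event.

The \emph{key} of a row $i$ with coarse name $\nu$ consists of $\nu$ and the list of all $(l,c_{il})$ with $l\in D_U(i,\nu)\cap B$, sorted by $l$. Two rows lie in the same class of $B$ exactly when their keys agree. The initial keys take $\Oh(n\beta+n)$ time. When a column $l\in B$ is deleted, one comparison per row finds the lists from which $l$ has to be removed. When a coarse name $\nu$ is then replaced by $\nu'$, we compute $D_U(\nu,\nu')\cap B$ in $\Oh(\beta)$ time. This happens fewer than $n$ times. The new list of a renamed row involves only columns from this set and from its old list, so it is found in $\Ot(1)$ time.

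Between two coarse renamings of a row, its list only shrinks. Hence each key changes $\Oh(\log^3n)$ times. We keep one key per class in a balanced search tree. After a deletion, we first remove all keys that have changed and then insert their new versions. Equal keys reveal precisely the classes that unite. These operations take $\Ot(n)$ time altogether.
\end{proof}

Now take blocks $B_1,\dots,B_M$ such that every index lies in exactly $r$ of them. The \emph{sketch} $\sigma_i$ is the string of the $M$ names of row $i$. The distance $h(i,j)$ between $\sigma_i$ and $\sigma_j$ is the number of blocks that meet $D_U(i,j)$. In particular,
\begin{equation}\label{eq:upper}
h(i,j)\le r\,d_U(i,j).
\end{equation}

Algorithm~\ref{alg:phase} uses the sketches to eliminate indices. Every index of $U$ is either \emph{pending} or \emph{settled}. The routine $\textsc{Search}(i)$, which we specify later, returns a settled index or the answer \emph{none}. We call its answer \emph{valid} unless it is none although some settled $j$ has $h(i,j)\le3R$.

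\begin{algorithm}[ht]
\caption{Elimination Phase}\label{alg:phase}
\begin{algorithmic}[1]
\Require matrix $A$, current index set $U$ with sketches, integer $K\ge1$
\Ensure further steps of a difference tree of $A$
\State $R\gets rK$
\State make all indices of $U$ pending
\While{some index is pending}
\State $i\gets$ smallest pending index
\State $j\gets\textsc{Search}(i)$
\If{$j$ is none}
\State make $i$ settled and set its counter to zero
\Else
\State record the pair $(i,j)$ and its matrix $E_t$
\State delete $i$ from $U$ and update the sketches
\State for each changed letter, increase the counter of its row by one
\State make each settled index whose counter has reached $R$ pending
\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:phase}
Algorithm~\ref{alg:phase} performs at most $n+nM\log_2(n)/R$ searches. If all answers are valid and $K\ge\sd(A)+2$, it ends with $|U|=1$.
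\end{lemma}
\begin{proof}
Each search removes one pending index. An index becomes pending again only after $R$ changes of letters in its sketch, and there are at most $nM\log_2n$ such changes overall. This gives the first claim.

The set $U$ never becomes empty. Suppose that distinct $i,j$ remain at the end, and let $i$ be the one that was settled last. At that moment $j$ was settled, so $h(i,j)>3R$. Since then, each of the two sketches has undergone fewer than $R$ changes. Thus finally $h(i,j)>R$, and~\eqref{eq:upper} yields $d_U(i,j)>K\ge\sd(A)+2$. This holds for all pairs in $U$, contrary to the definition of $\sd(A)$.
\end{proof}

Apart from maintaining the sketches and searching, the algorithm spends $\Oh(n)$ time per elimination, $\Oh(1)$ per changed letter, and $\Oh(\log n)$ per search for a heap of the pending indices. Our deterministic search rests on an approximate variant of the errata trees in~\cite{CGL}.

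\begin{lemma}\label{lem:errata}
Fix an integer $\rho\ge0$. A collection $X$ of $s$ strings of length $M$ can be preprocessed deterministically in $\Oh(Ms\log^{\rho+1}(2s))$ time so that the following query takes $\Oh(M\log^{\rho+1}(2s))$ time. Given a string $z$, it either returns a member of $X$ within distance $2\rho$ of $z$ or correctly reports that no member is within distance $\rho$.
\end{lemma}
\begin{proof}
For $\rho=0$, sort $X$ and use binary search. For $\rho\ge1$ and nonempty $X$, let $p$ be a lexicographic median of $X$. For a string $y\ne p$, obtain $y'$ by replacing the first letter in which $y$ differs from $p$ with the letter of $p$. Put $p'=p$. We build structures of radius $\rho$ for the strings smaller than $p$ and for those larger than $p$. We build a third structure, of radius $\rho-1$, for all $y$ and $y'$ with $y\in X$, where both remember their origin $y$.

A query passes $z$ and $z'$ to the third structure. The origin of any string found there is within distance $2(\rho-1)+2=2\rho$ of $z$. If $z\ne p$, the query also passes $z$ to the structure for its side of $p$.

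Suppose that $y\in X$ is within distance $\rho$ of $z$. If $y=z$, the third structure returns a string. Otherwise let $t$ be the first position in which $y$ and $z$ differ. If their common prefix of length $t-1$ is not a prefix of $p$, they lie on the same side of $p$, and the structure for this side returns a string by induction. If it is a prefix of $p$, replace each of $y,z$ that differs from $p$ in position $t$ by its primed version. This removes one mismatch, so the third structure returns a string.

The preprocessing and query times obey
\begin{align*}
T_\rho(s)&\le2T_\rho(\lfloor s/2\rfloor)+T_{\rho-1}(2s)+\Oh(Ms\log(2s)),\\
Q_\rho(s)&\le Q_\rho(\lfloor s/2\rfloor)+2Q_{\rho-1}(2s)+\Oh(M),
\end{align*}
and the bounds follow by induction on $\rho$.
\end{proof}

\begin{theorem}\label{thm:det}
For each fixed $k\ge0$, a deterministic algorithm computes in $\Oh(n^2)$ time a difference tree of width less than $7(k+2)$ for every $A\in\mathbb{R}^{n\times n}$ with $\sd(A)\le k$.
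\end{theorem}
\begin{proof}
In this proof, constants and powers of logarithms may depend on $k$. Put $K=k+2$ and $r=98K$. Choose a prime $q=\Oh(n^{1/5})$ with $q\ge r$ and $q^5\ge n$. Assign distinct polynomials $f_l$ of degree at most four over $\mathbb{F}_q$ to the indices $l\in[n]$. The blocks are the sets $\{l:f_l(\alpha)=\xi\}$, where $\alpha$ runs through $r$ fixed field elements and $\xi$ through all of $\mathbb{F}_q$. Then $M=rq=\Oh(n^{1/5})$, each index lies in $r$ blocks, and two indices share at most four blocks. The number of blocks met by $7K$ indices is therefore at least
\[
7Kr-4\binom{7K}{2}>7Kr-98K^2=6R.
\]
Consequently, $h(i,j)\le6R$ implies $d_U(i,j)<7K$.

We run Algorithm~\ref{alg:phase} once, starting from $U=[n]$. By Lemma~\ref{lem:code} and Statement 1 of Lemma~\ref{lem:names}, the sketches are maintained in $\Oh(rn^2+nM\log n)=\Oh(n^2)$ time.

For the searches, divide $[n]$ into $\Oh(\sqrt n)$ groups of size $\Oh(\sqrt n)$. Each group stores the current sketches of its settled members in the structure of Lemma~\ref{lem:errata} with $\rho=3R$. We rebuild it whenever a member changes its sketch or its status. A search queries all groups. Its answer is valid, and any index $j$ it returns has $h(i,j)\le6R$. By Lemma~\ref{lem:phase}, we obtain a complete difference tree of width less than $7K$.

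There are $\Ot(nM)$ searches and rebuilds, each of cost $\Ot(M\sqrt n)$. Together they take $\Ot(n^{3/2}M^2)=\Ot(n^{19/10})$ time, which is $\Oh(n^2)$.
\end{proof}

The time bound in Theorem~\ref{thm:det} depends heavily on $k$. Randomization removes this dependence.

\begin{theorem}\label{thm:rand}
A randomized algorithm computes a difference tree of any given $A\in\mathbb{R}^{n\times n}$ in $\Oh(n^2)$ time. With probability at least $1-1/n$, its width is $\Oh(\sd(A)+1)$. The constants are absolute, and $\sd(A)$ need not be known.
\end{theorem}
\begin{proof}
For bounded $n$, any difference tree will do, so let $n$ be large. Put $N=n^{1/12}$. We run Algorithm~\ref{alg:phase} with $K=1,2,4,\dots$, each time continuing with the current set $U$. We stop once $|U|=1$ or a phase with $K\ge n$ has ended.

\emph{The sketches.} For each $s\in\{0,\dots,9\}$, all phases with $N^s\le K<N^{s+1}$ share one system of blocks. It consists of the fibers of $r=144$ independent uniformly random maps $[n]\to[m]$, where $m=\lceil N^{s+2}\rceil$. Here $M=rm=\Oh(N^{11})$. We initialize the sketches when the system is first needed and maintain them by Statement 2 of Lemma~\ref{lem:names}. The names do not depend on the random choices made in that lemma, so neither do our deletions. With probability $1-\Oh(n^{-2})$, each system thus costs $\Oh(rn^2)+\Ot(nM)=\Oh(n^2)$ time.

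All phases with $K\ge N^{10}$ use the $n$ singleton blocks, with $r=1$. Instead of names, we use the letter $c_{il}$ while $l\in U$ and a blank afterwards. This gives $h=d_U$, and every letter changes at most once. So Lemma~\ref{lem:phase} still applies, and these sketches cost $\Oh(n^2)$ time as well.

There are at most eleven systems, and $M/R=\Oh(N^2)$ in every phase. By Lemma~\ref{lem:phase}, the number of searches in all phases together is $\Ot(nN^2)$, and in particular at most $n^2$.

We claim that, with probability $1-\Oh(n^{-2})$, we have at all times
\begin{equation}\label{eq:expand}
h(i,j)\le416R\quad\Longrightarrow\quad d_U(i,j)<832K.
\end{equation}
For singleton blocks this is clear. For a random system, fix a set of $t\le m/(4\sqrt N)$ indices and expose its $rt$ images one by one. Each repeats an earlier image under the same map with conditional probability at most $t/m$. So the set meets at most $rt/2$ blocks with probability at most
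\[
2^{rt}(t/m)^{rt/2}\le N^{-rt/4}=n^{-3t}.
\]
There are at most $n^t$ sets of size $t$. Hence, with probability $1-\Oh(n^{-2})$, every set of size $1\le t\le m/(4\sqrt N)$ meets more than $rt/2$ blocks. As $m\ge KN$ and $n$ is large, this covers $t=832K$, which proves~\eqref{eq:expand}.

\emph{An ideal search.} We first describe $\textsc{Search}(i)$ without regard to its cost. Each call draws $\lceil5(M/R)\ln n\rceil$ fresh positions from $[M]$, uniformly and independently. Let $\hat h(i,j)$ be $M$ times the fraction of the draws at which $\sigma_i$ and $\sigma_j$ differ. The call then takes two steps.
\begin{enumerate}
\item[(a)] Draw $\lceil5N^6\ln n\rceil$ fresh indices from $[n]$, uniformly and independently. If one of them is a settled $j$ with $\hat h(i,j)\le207R$, return the first such $j$.
\item[(b)] Otherwise, return the smallest settled $j$ with $\hat h(i,j)\le7R$, or none if there is no such index.
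\end{enumerate}
Call a run with this ideal search \emph{good} if~\eqref{eq:expand} holds and every search has the following two properties. First, all settled $j$ satisfy
\begin{equation}\label{eq:estimate}
h(i,j)/2-R\le\hat h(i,j)\le2h(i,j)+R.
\end{equation}
Second, if step (b) is reached, at most $nN^{-6}$ settled indices $j$ have $h(i,j)\le103R$.

Conditional on the past, \eqref{eq:estimate} fails for a given $j$ with probability at most $2n^{-5}$, by~\eqref{eq:chernoff}. If more than $nN^{-6}$ settled indices have $h(i,j)\le103R$, step (a) draws one of them with probability at least $1-n^{-5}$, and under~\eqref{eq:estimate} that index passes the test. So the run is good with probability $1-\Oh(n^{-2})$.

In a good run, all answers are valid, since $h(i,j)\le3R$ implies $\hat h(i,j)\le7R$. Every returned index has $h(i,j)\le416R$. By Lemma~\ref{lem:phase}, the tree is completed in a phase with $K<2(\sd(A)+2)$. By~\eqref{eq:expand}, its width is less than $1664(\sd(A)+2)$.

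\emph{Implementing step (b).} At the start of each phase, draw $L=\lceil5N\ln n\rceil$ independent sets $T\subseteq[M]$. Each position is included independently with probability $1-N^{-1/(17R)}$. The expected size of $T$ is at most $M\ln N/(17R)=\Ot(N^2)$. Two fixed strings at distance $g$ agree on $T$ with probability $N^{-g/(17R)}$.

For a settled index $j$, let $\tau_j$ be its sketch at the moment when it was last settled. It differs from $\sigma_j$ in fewer than $R$ positions. For each $T$, we keep the settled indices in a balanced search tree, grouped by the restriction of $\tau_j$ to $T$. Only these restrictions are stored, and they are inserted or removed only when $j$ changes its status. The implemented step (b) computes $\hat h(i,j)$ only for those $j$ for which $\tau_j$ and $\sigma_i$ agree on some $T$.

The ideal run does not use the sets $T$ and is therefore independent of them. Fix a good ideal run and perform the implemented searches alongside it, with the same draws of positions and indices. If $\hat h(i,j)\le7R$, then $h(i,j)\le16R$, so $\sigma_i$ and $\tau_j$ have distance at most $17R$. The implementation overlooks this $j$ with probability at most $(1-1/N)^L\le n^{-5}$. With probability $1-\Oh(n^{-2})$, it therefore reproduces every answer, and the actual run coincides with the ideal one.

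We now bound the expected work along this fixed run. If $h(i,j)>103R$, then $\sigma_i$ and $\tau_j$ have distance more than $102R$ and agree on a given $T$ with probability at most $N^{-6}$. When step (b) is reached, there are at most $nN^{-6}$ other settled indices. So this step examines at most $2LnN^{-6}=\Ot(N^7)$ indices in expectation, counted with repetition, at a cost of $\Ot(N^2)$ each. Step (a) costs $\Ot(N^8)$. The lookups, insertions, and removals in the search trees cost $\Ot(N^3)$ per search in expectation, and drawing the sets $T$ costs $\Ot(nN)$ in total. Hence the expected work for all searches is
\[
\Ot(nN^2\cdot N^9)=\Ot(n^2/N).
\]
By Markov's inequality, it exceeds $n^2$ with probability $\Ot(1/N)$.

\emph{Conclusion.} There is an absolute constant $C$ such that, with probability at least $1-n^{-1/13}$, a run yields a tree of the claimed width within $Cn^2$ steps. We make $13$ independent runs, cut each off after $Cn^2$ steps, and return a complete tree of least width. If no run yields a complete tree, we construct an arbitrary difference tree, which takes $\Oh(n^2)$ time by Lemma~\ref{lem:size}.
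\end{proof}

\section{Fast matrix-vector multiplication}\label{sec:mult}

Like the method of Hofmann and Oertel~\cite{HO}, Algorithm~\ref{alg:mult} first accumulates sums toward the root and then distributes the results back. The matrices $E_t$ supply sparse corrections along the way.

\begin{algorithm}[ht]
\caption{Difference Tree Multiplication}\label{alg:mult}
\begin{algorithmic}[1]
\Require difference tree of $A\in\mathbb{R}^{n\times n}$ with root $o$, vector $x\in\mathbb{R}^n$
\Ensure $y=Ax$
\For{$t=1,\dots,n-1$}
\State $z_t\gets E_t\,x_{U_t}$, stored as a sparse vector
\State $x_{j_t}\gets x_{j_t}+x_{i_t}$
\EndFor
\State $y_o\gets a_{oo}x_o$
\For{$t=n-1,\dots,1$}
\State $y_{i_t}\gets y_{j_t}$
\State add the stored entries of $z_t$ to $y$
\EndFor
\end{algorithmic}
\end{algorithm}

For the matrix~\eqref{eq:example} and $x=(1,-1,0,2)^\top$, the vector $z_1$ has the entry $12$ at index $2$, the vector $z_2$ vanishes, and $z_3$ has the entries $-6$ and $-4$ at indices $1$ and $3$. Starting from $y_1=8$, the second loop produces $y=(2,14,4,4)^\top$.

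\begin{theorem}\label{thm:mult}
Given a difference tree of width $w$, Algorithm~\ref{alg:mult} computes $Ax$ with at most $(4w+3)n$ arithmetic operations and in $\Oh((w+1)n)$ time.
\end{theorem}
\begin{proof}
Put $x^{(1)}=x$ and $x^{(t+1)}=P_tx^{(t)}$. The first loop computes these vectors in place and stores $z_t=E_tx^{(t)}$. Let $y^{(t)}=A_{U_t}x^{(t)}$. Then $y^{(n)}$ is the value assigned between the two loops, and~\eqref{eq:step} gives
\[
y^{(t)}=P_t^\top y^{(t+1)}+z_t.
\]
The map $P_t^\top$ extends a vector by copying coordinate $j_t$ to coordinate $i_t$. So the second loop follows this recurrence and ends with $y^{(1)}=Ax$.

Each nonzero entry of $E_t$ accounts for one multiplication and one addition, and one more addition updates $x$. By Lemma~\ref{lem:size}, the total is at most $(4w+3)(n-1)+1$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $A\in\mathbb{R}^{n\times n}$ satisfy $\sd(A)\le k$.
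\begin{enumerate}
\item If $k$ is fixed, then after deterministic preprocessing in $\Oh(n^2)$ time, every product $Ax$ can be computed in $\Oh((k+1)n)$ time.
\item If $k$ is arbitrary and unknown, then after randomized preprocessing in $\Oh(n^2)$ time, all products $Ax$ are computed exactly. With probability at least $1-1/n$ over the preprocessing, all of them take $\Oh((k+1)n)$ time. The constants do not depend on $k$.
\end{enumerate}
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:mult} with Theorems~\ref{thm:det} and~\ref{thm:rand}.
\end{proof}

In particular, the product of $A$ with an arbitrary $n\times n$ matrix takes $\Oh((k+1)n^2)$ time with probability at least $1-1/n$, preprocessing included. By Lemma~\ref{lem:examples}, the corollary applies with $k=0$ to essentially ultrametric matrices. It applies with $k=4t$ if up to $t$ entries in each of their rows and columns have been replaced by arbitrary numbers at unknown positions.

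\section{Insights on optimality}\label{sec:opt}

Two standard arguments show that the orders in Corollary~\ref{cor:main} cannot be improved.

\begin{theorem}
Let $0\le k<n$.
\begin{enumerate}
\item An algorithm that outputs an exact encoding of each matrix with $\sd(A)\le k$ with probability at least $2/3$ reads $\Omega(n^2)$ entries in expectation on some such matrix.
\item There is a matrix $A\in\mathbb{R}^{n\times n}$ with $\sd(A)\le k$ for which every straight-line program computing $x\mapsto Ax$ needs at least $(k+1)n/2$ operations. The program may use $+$, $-$, $\times$, $/$, and arbitrary precomputed real constants.
\end{enumerate}
\end{theorem}
\begin{proof}
The zero matrix is essentially ultrametric. So is, for each $i<j$, the matrix whose only nonzero entries are $a_{ij}=a_{ji}=1$. With the same random choices, the algorithm behaves identically on the two inputs unless it reads one of these entries. On the zero matrix it must therefore read one of them with probability at least $1/3$. Summing over all pairs proves Statement 1.

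For Statement 2, set $a_{ij}=0$ if $|i-j|>k$, and choose the other entries algebraically independent over $\mathbb{Q}$. There are at least $(k+1)n$ of them. If $i<j$ are the two smallest elements of $U$, then $D_U(i,j)\setminus\{i,j\}\subseteq\{j+1,\dots,j+k\}$. Hence $\sd(A)\le k$. A program with $s$ operations uses at most $2s$ constants as operands. Its outputs are rational functions of $x$ over the field generated by these constants, so this field contains all entries of $A$. Comparing transcendence degrees gives $2s\ge(k+1)n$.
\end{proof}

Our upper bounds are asymptotic. The constants in both constructions are large, and we make no claim about their practical speed.

\end{document}
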